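# A Short Convergence Proof for Smooth Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy smoothing turns multiple kernel learning (MKL) into a smooth convex problem on a box. Xu et al. (2010) state, without proof, that Nesterov's method solves this problem with error at most $2L\|\alpha_\lambda^*\|^2/(N+1)^2$ after $N$ steps. We prove this bound from one variance estimate and one telescoping sum, whose potential is the weighted error plus a difference of two squared distances. No estimate sequence, convex conjugate or duality argument is needed. The printed statement requires corrections to its gradient, its Lipschitz constant and its starting point, and we give a counterexample for each. From the origin we obtain the stated bound with a slightly better denominator. From the original SVM starting point, with the corrected explicit $L$, we obtain it with 8 in place of 2.

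## Introduction

Multiple kernel learning trains a classifier together with a convex combination of base kernels (Lanckriet et al. 2004). Its dual objective is a maximum of quadratic functions. Xu et al. (2010) replace the maximum by a soft maximum and apply the accelerated scheme of Nesterov (2005). Their main result, Theorem 4 of that paper, is

$$f_\lambda(\beta^N)-f_\lambda(\alpha_\lambda^*)\le \frac{2L\|\alpha_\lambda^*\|^2}{(N+1)^2}. \tag{1}$$

Here $f_\lambda$ is the smoothed objective, $\alpha_\lambda^*$ is a minimizer, $\beta^N$ is the output, and $L$ is a Lipschitz constant of $\nabla f_\lambda$. Their proofs are omitted, but the literature offers two main routes to such bounds.

The first route maintains a model of the objective. It sums all past tangent planes, adds a regularizer, and tracks the minimum of the result (Nesterov 2005; Tseng 2008; Diakonikolas and Orecchia 2019). The shortest complete version we know is that of Cohen, Diakonikolas, and Orecchia (2018), for a one-projection variant of the scheme. It bounds the change in a lower estimate, the change in an upper estimate, and the initial gap.

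The second route uses a potential function (Bansal and Gupta 2019). For methods that project a running sum of gradients, the potential is built from the Bregman divergence of a conjugate function (Krichene, Bayen, and Bartlett 2015). Either route must be supplemented by a proof that $f_\lambda$ is convex and smooth.

In this paper we work directly with the running sum *before* it is projected. The model, its minimum and the conjugate function then drop out, and the first iteration is treated like all the others. The only geometric fact required is the Pythagorean inequality for clipping to a box. Convexity and smoothness come together from a single second derivative. The mechanism of acceleration remains Nesterov's, and the gain is in how little is needed to verify it.

The printed theorem needs three corrections.

1. The gradient in Eq. (12) of Xu et al. has an extra factor $1/2$.
2. Their formula for $L$ uses half the largest diagonal entry of the kernels where an eigenvalue bound is needed.
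3. Their algorithm starts at an SVM solution, although its prox-function is centered at $0$. With this start, (1) can fail both for their formula for $L$ and for the least Lipschitz constant.

Lemma 1 and Theorem 2 are the complete proof of the corrected theorem. They give (1) from the origin, for every $N$ and every valid $L$, and an $\mathcal O(1/N^2)$ bound from any start. The later results are supplements.

## Related Work

Let $\mathbf K_1,\dots,\mathbf K_m$ be positive semidefinite $n\times n$ kernel matrices, not all zero, and let $\mathbf y\in\{-1,+1\}^n$ be the labels. Put $\mathbf G_i=\mathrm{diag}(\mathbf y)\mathbf K_i\mathrm{diag}(\mathbf y)$, and let $\Lambda$ be the largest eigenvalue among the $\mathbf G_i$. We write $\mathcal Q=[0,C]^n$ with $C>0$, $\mathbf e$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. The MKL objective and its smoothing, for $\lambda>0$, are

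$$f(\alpha)=-\mathbf e^\top\alpha+\frac12\max_i\alpha^\top\mathbf G_i\alpha,\qquad f_\lambda(\alpha)=-\mathbf e^\top\alpha+\frac\lambda2\ln\sum_{i=1}^m\exp\frac{\alpha^\top\mathbf G_i\alpha}{\lambda}.$$

Both are minimized over $\mathcal Q$. Xu et al. subtract $\lambda/2$ from $f_\lambda$, which has no effect on (1).

Let $T$ clip each coordinate to $[0,C]$. For $x\in\mathcal Q$ and $s\in\mathbb R^n$, every coordinate satisfies $(s-Ts)_j(x-Ts)_j\le0$. Hence

$$\|s-x\|^2\ge\|s-Ts\|^2+\|Ts-x\|^2. \tag{2}$$

In particular, $Ts$ is the point of $\mathcal Q$ nearest to $s$.

**Algorithm 1** Nesterov's method with center $c$ and start $\alpha^0\in\mathcal Q$

Set $s^{-1}=c$. For $k=0,1,\dots,N$, compute $g^k=\nabla f_\lambda(\alpha^k)$ and

$$\begin{aligned}
\beta^k&=T\big(\alpha^k-g^k/L\big),& s^k&=s^{k-1}-\tfrac{k+1}{2L}\,g^k,\\
\gamma^k&=Ts^k,& \alpha^{k+1}&=\tfrac{2}{k+3}\gamma^k+\tfrac{k+1}{k+3}\beta^k.
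\end{aligned}$$

For $c=0$ these are the updates (15), (18) and (19) of Xu et al. Their *SVM start* is a minimizer over $\mathcal Q$ of $-\mathbf e^\top\alpha+\frac12\alpha^\top\bar{\mathbf G}\alpha$, where $\bar{\mathbf G}=\frac1m\sum_i\mathbf G_i$.

Several ingredients below are borrowed. The weights and the convex combinations in the proof of Theorem 2 come from Nesterov (2005) and Tseng (2008). Our difference of squared distances is, up to a factor of 2, the Euclidean case of the energy term of Krichene, Bayen, and Bartlett (2015), also called the Fenchel coupling (Mertikopoulos and Sandholm 2016). Related accelerated methods are analyzed by Joulani et al. (2020) and by Ji, Srebro, and Telgarsky (2021). The variance form of the soft-maximum Hessian is standard, and we bound it by Popoviciu's argument. General results on smoothing a maximum appear in Beck and Teboulle (2012).

## A Direct Analysis of Smooth Multiple Kernel Learning

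In this section we first bound $f_\lambda$ between a tangent plane and a paraboloid, and then derive the convergence rate.

### The Smoothed Objective

Put $\kappa=nC^2\Lambda^2/(2\lambda)$. This is the term $nC^2b_g/\lambda$ of Xu et al., with $b_g=\Lambda^2/2$.

**Lemma 1.** *On $\mathcal Q$, the function $f_\lambda$ is convex and $\nabla f_\lambda$ has Lipschitz constant at most $\Lambda+\kappa$. For any Lipschitz constant $L$ of $\nabla f_\lambda$ on $\mathcal Q$, and all $x,\alpha\in\mathcal Q$,*

$$0\le f_\lambda(x)-f_\lambda(\alpha)-\nabla f_\lambda(\alpha)^\top(x-\alpha)\le\frac L2\|x-\alpha\|^2. \tag{3}$$

*Proof.* Draw an index $i$ with probability $\theta_i(\alpha)\propto\exp(\alpha^\top\mathbf G_i\alpha/\lambda)$. Differentiation gives

$$\nabla f_\lambda(\alpha)=-\mathbf e+\mathbb E[\mathbf G_i\alpha],\qquad h^\top\nabla^2f_\lambda(\alpha)h=\mathbb E[h^\top\mathbf G_ih]+\frac2\lambda\mathrm{Var}[h^\top\mathbf G_i\alpha].$$

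The eigenvalues of $\mathbf G_i$ lie in $[0,\Lambda]$, so

$$\big|h^\top\mathbf G_i\alpha-\tfrac\Lambda2h^\top\alpha\big|\le\tfrac\Lambda2\|h\|\|\alpha\|. \tag{4}$$

The variance is therefore at most $\Lambda^2nC^2\|h\|^2/4$, and $0\preceq\nabla^2f_\lambda\preceq(\Lambda+\kappa)\mathbf I$ on $\mathcal Q$. Any Lipschitz constant of the gradient also bounds the Hessian, so Taylor's formula gives (3). ∎

### Convergence of Nesterov's Method

**Theorem 2.** *Let $L>0$ satisfy (3), for example $L=\Lambda+\kappa$. Run Algorithm 1 from any $\alpha^0\in\mathcal Q$, with $c=0$ or $c=\alpha^0$. For all $u\in\mathcal Q$ and $N\ge0$,*

$$f_\lambda(\beta^N)-f_\lambda(u)\le\frac{2L\big(\|u-c\|^2+\|\alpha^0-c\|^2\big)}{(N+1)(N+2)}.$$

*In particular, $\alpha^0=c=0$ and $u=\alpha_\lambda^*$ give (1).*

*Proof.* Put $\beta^{-1}=\gamma^{-1}=\alpha^0$, and let $A_k=(k+1)(k+2)/2$ and $\delta_k=f_\lambda(\beta^k)-f_\lambda(u)$. Define

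$$V_k=\|s^k-u\|^2-\|s^k-\gamma^k\|^2\quad(k\ge0),\qquad V_{-1}=\|c-u\|^2+\|c-\alpha^0\|^2.$$

We show that $A_k\delta_k+LV_k$ never increases. Fix $k\ge0$, and write $g=g^k$ and $\tau=2/(k+2)$, so that $\alpha^k=(1-\tau)\beta^{k-1}+\tau\gamma^{k-1}$.

As a nearest point, $\beta^k$ minimizes $g^\top x+\frac L2\|x-\alpha^k\|^2$ over $\mathcal Q$. The upper bound of (3) at $\beta^k$ and its lower bound at $v$ therefore give

$$f_\lambda(\beta^k)\le f_\lambda(v)+g^\top(x-v)+\tfrac L2\|x-\alpha^k\|^2\qquad(x,v\in\mathcal Q). \tag{5}$$

Take $x=(1-\tau)\beta^{k-1}+\tau\gamma^k$ and $v=(1-\tau)\beta^{k-1}+\tau u$. Bound $f_\lambda(v)$ by convexity and multiply by $A_k$. Since $A_k(1-\tau)=A_{k-1}$, $A_k\tau=k+1$ and $A_k\tau^2\le2$,

$$A_k\delta_k\le A_{k-1}\delta_{k-1}+L\|\gamma^k-\gamma^{k-1}\|^2+(k+1)g^\top(\gamma^k-u). \tag{6}$$

Next, $\|s-u\|^2-\|s-\gamma^k\|^2$ is affine in $s$, with gradient $2(\gamma^k-u)$. Hence

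$$\begin{aligned}
V_k&=\|s^{k-1}-u\|^2-\|s^{k-1}-\gamma^k\|^2-\tfrac{k+1}{L}g^\top(\gamma^k-u)\\
&\le V_{k-1}-\|\gamma^k-\gamma^{k-1}\|^2-\tfrac{k+1}{L}g^\top(\gamma^k-u).
\end{aligned} \tag{7}$$

The inequality is (2) with $s=s^{k-1}$ and $x=\gamma^k$. The one exception is $k=0$ with $c=0\ne\alpha^0$. There it reads $\|\gamma^0-\alpha^0\|^2\le\|\gamma^0\|^2+\|\alpha^0\|^2$, which holds because both vectors are nonnegative.

Adding $L$ times (7) to (6) cancels the last two terms, so the potential does not increase. Finally, $V_N\ge0$ by (2) and $A_{-1}=0$, whence $A_N\delta_N\le LV_{-1}$. ∎

This completes the proof of the main bound. Note that it uses no property of $f_\lambda$ other than (3).

Because $u$ is arbitrary, the rate for the original objective follows at once.

**Corollary 3.** *Let $m\ge2$, let $\alpha^*$ minimize $f$ on $\mathcal Q$, and let $c\in\{0,\alpha^0\}$. Choose $R>0$ with $R^2\ge\|\alpha^*-c\|^2+\|\alpha^0-c\|^2$. With $\lambda=\frac{2RC}{N+1}\sqrt{nb_g/\ln m}$ and $L=\Lambda+\kappa$,*

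$$f(\beta^N)-f(\alpha^*)\le\frac{2\Lambda R^2}{(N+1)^2}+\frac{2RC\sqrt{nb_g\ln m}}{N+1}.$$

*Proof.* A sum of $m$ positive terms lies between its largest term and $m$ times that term, so $f\le f_\lambda\le f+\frac\lambda2\ln m$. Theorem 2 with $u=\alpha^*$ then bounds the error by $\frac\lambda2\ln m+2(\Lambda+\kappa)R^2/(N+1)^2$. Substitute the value of $\lambda$. ∎

For the SVM start with $c=0$, one may take $R^2=2nC^2$. For $\alpha^0=c=C\mathbf e/2$, one may take $R^2=nC^2/4$, and the bound becomes

$$\frac{nC^2\Lambda}{2(N+1)^2}+\frac{nC^2\sqrt{b_g\ln m}}{N+1}.$$

This is a corrected form, for $\beta^N$, of Corollary 5 of Xu et al. The printed version has $\ln m-1$ under the root, which is negative when $m=2$.

### The SVM Starting Point

Theorem 2 already gives the rate $\mathcal O(1/N^2)$ for the SVM start. We now remove the dependence on $\|\alpha^0\|$, at the price of a larger constant.

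**Theorem 4.** *Let $L>0$ satisfy (3), let $c=0$, and let $\alpha^0$ be the SVM start. Then*

$$f_\lambda(\beta^N)-f_\lambda(\alpha_\lambda^*)\le\frac{2(L+3\kappa)\|\alpha_\lambda^*\|^2}{(N+1)(N+2)}.$$

*For $L=\Lambda+\kappa$, this implies (1) with 8 in place of 2.*

*Proof.* Let $u=\alpha_\lambda^*$, $a=\alpha^0$ and $g=g^0$. Let $x=\max(a,\gamma^0)$ coordinatewise, and put $z=x-\gamma^0$. Then $x\in\mathcal Q$, $\|x-a\|\le\|\gamma^0\|$ and $0\le z\le a$. Inequality (5) with $v=u$, together with the equality in (7), gives

$$A_N\delta_N\le\delta_0+LV_0\le L\|u\|^2+g^\top z.$$

It suffices to show that $g^\top z\le3\kappa\|u\|^2$.

Testing the optimality of $a$ against the feasible points $a-z$ and $0$ gives $z^\top\bar{\mathbf G}a\le\mathbf e^\top z$ and $a^\top\bar{\mathbf G}a\le\mathbf e^\top a$. Put $Z_i=z^\top\mathbf G_ia$ and $Y_i=a^\top\mathbf G_ia$. Let $\mu(t)$ be the mean of $Z_i$ under weights proportional to $\exp(tY_i/\lambda)$. Then

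$$g^\top z=\mu(1)-\mathbf e^\top z\le\mu(1)-\mu(0).$$

By (4), each of the families $(Z_i)$ and $(Y_i)$ lies in an interval of length $\rho=\Lambda\|a\|^2$. In particular $\mu'(t)=\mathrm{Cov}_t(Z_i,Y_i)/\lambda\le\rho^2/(4\lambda)$, and so

$$g^\top z\le\min\{\rho,\ \rho^2/(4\lambda)\}.$$

If $\Lambda\|u\|^2\ge2\lambda/3$, then $3\kappa\|u\|^2\ge nC^2\Lambda\ge\rho$, as required.

Otherwise $\theta_i(u)\le\exp(2/3)/m\le2/m$, so $\mathbf H=\sum_i\theta_i(u)\mathbf G_i$ satisfies $0\preceq\mathbf H\preceq2\bar{\mathbf G}$. The optimality of $u$, followed by $(u-a/2)^\top\mathbf H(u-a/2)\ge0$, gives

$$\mathbf e^\top(a-u)\le u^\top\mathbf H(a-u)\le\tfrac14a^\top\mathbf Ha\le\tfrac12a^\top\bar{\mathbf G}a\le\tfrac12\mathbf e^\top a.$$

Thus $\|a\|^2\le C\,\mathbf e^\top a\le2C\,\mathbf e^\top u\le2C\sqrt n\,\|u\|$. It follows that $\rho^2/(4\lambda)\le2\kappa\|u\|^2$. ∎

## Counterexamples on Toy Data

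The following instances account for the three corrections. Each has $c=0$ and can be checked by hand. The constant printed by Xu et al. is $L=a_g+\kappa$, where $a_g=\frac12\max_{i,j}[\mathbf G_i]_{jj}$.

**The gradient.** Take $n=m=1$, $\mathbf G_1=1$ and $C=2$. Then $f_\lambda(\alpha)=-\alpha+\alpha^2/2$ is minimized at $1$. The printed gradient, $-1+\alpha/2$, is the gradient of $-\alpha+\alpha^2/4$. That function satisfies (3) with the printed $L\ge1/2$, so the proof of Theorem 2 gives $\beta^N\to2$. The error in $f_\lambda$ tends to $1/2$.

**The Lipschitz constant.** Use the true gradient, and take $n=4$, $m=1$, $\mathbf G_1=\mathbf e\mathbf e^\top$, $C=1$ and $\lambda=64$. The printed constant is $L=1$. The error at $\alpha$ is $(\mathbf e^\top\alpha-1)^2/2$, and every minimizer has norm at most $1$.

The SVM start $\alpha^0=\mathbf e/4$ gives $\alpha^1=\mathbf e/12$ and $\beta^1=3\mathbf e/4$. The error is $2$, whereas (1) allows at most $1/2$. The start $\alpha^0=0$ fails too: $\beta^0=\mathbf e$ has error $9/2$, whereas (1) allows at most $2$.

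**The starting point.** Use the true gradient and its least Lipschitz constant $L$ on $\mathcal Q$. Take $n=C=1$, $m=100$, $\lambda=10^{-3}$, $\mathbf G_1=100$, and $\mathbf G_i=0$ for $i>1$. The SVM start is $\alpha^0=1$. With $t=10^5\alpha^2$ and $\theta=1/(1+99\exp(-t))$,

$$f_\lambda'(\alpha)=100\,\theta\alpha-1,\qquad f_\lambda''(\alpha)=100\,[\theta+2t\theta(1-\theta)].$$

We have $2t\theta(1-\theta)\le4$, using $\theta(1-\theta)\le1/4$ for $t\le8$ and $1-\theta\le99\exp(-t)$ for $t\ge8$. Evaluating $f_\lambda''$ at $t=\ln99$ gives a lower bound, and so $200\le L\le500$. Hence $\beta^0\ge1-99/200>1/2$.

For $\alpha\ge0.02$ we have $\theta\ge1/2$, so $f_\lambda'(\alpha)\ge50\alpha-1$. Thus $\alpha_\lambda^*\le0.02$, and

$$f_\lambda(\beta^0)-f_\lambda(\alpha_\lambda^*)\ge\int_{0.02}^{0.5}(50\alpha-1)\,d\alpha=5.76.$$

The right side of (1) is at most $0.4$.

## Conclusion

We have derived the convergence theorem for smooth MKL from a variance bound and two inequalities, (6) and (7), whose error terms cancel. Once the gradient and $L$ are corrected, the stated bound holds from the origin, and the $\mathcal O(1/N^2)$ rate holds from every start. From the SVM start, the stated bound is false both for the printed $L$ and for the least Lipschitz constant. For that start with our explicit constant $L=\Lambda+\kappa$, we have proved the factor 8 and have not determined whether 2 suffices.
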